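\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Sharp obstructions to approximate controllability of $\psi$-Hilfer fractional differential inclusions without lower semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kumbhakar and Pandey showed that a $\psi$-Hilfer inclusion of order $\frac12<\alpha\le1$ with a compact semigroup inherits approximate controllability from its linear part when the nonlinearity is bounded, convex valued and lower semicontinuous. We determine how far the last assumption can be removed, for bounded semigroups on separable reflexive spaces and square integrable controls in a Hilbert space. First, it can be deleted for all bounded nonlinearities if and only if the control operator is onto. For every other control operator we construct an arbitrarily small nonlinearity for which no initial state and no control admit a mild solution. Next we consider an ideal thermostat, that is, a relay in negative feedback with a scalar sensor, started off its switching hyperplane. If $\alpha<1$, the linear part is approximately controllable and the gain from control to sensor is regularly varying, we give a necessary and sufficient integral test for approximate controllability. When the test fails, no solution crosses the hyperplane, however weak the thermostat and however large the control. As an application we exhibit a diffusion system which, from such initial states, is approximately controllable for $\frac12<\alpha<\frac23$ and for $\alpha=1$, but not for $\frac23\le\alpha<1$.
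\end{abstract}

\end{frontmatter}

\section{Introduction}
We study the role of semicontinuity in the approximate controllability of
\begin{equation}\label{sys}
\begin{cases}
{}^{H}D^{\alpha,\beta;\psi}_{a+}q(t)\in Aq(t)+F(t,q(t))+Bu(t),\quad t\in(a,b],\\
(I^{1-\gamma;\psi}_{a+}q)(a)=x_0 .
\end{cases}
\end{equation}
The derivative is the $\psi$-Hilfer derivative of \cite{SO}, with $\frac12<\alpha\le1$, $0\le\beta\le1$ and $\gamma=\alpha+\beta(1-\alpha)$. The operator $A$ generates a bounded $C_0$ semigroup $T(t)$ on a separable reflexive Banach space $X$. The operator $B$ is bounded from a separable Hilbert space $Y$ to $X$, and $u\in L^2([a,b],Y)$.

Theorem 5.1 of Kumbhakar and Pandey \cite{KP} states that \eqref{sys} is approximately controllable if its linear part is, the semigroup is compact, and $F$ is graph measurable, integrably bounded and lower semicontinuous with closed convex values. Their motivation is discontinuous dynamics, and their first example of such dynamics is the on-off thermostat. However, a single valued lower semicontinuous map is continuous, so an ideal thermostat is not covered. This leads to two problems.

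\medskip\noindent\textbf{Problem I:} For which $A$ and $B$ is \eqref{sys} approximately controllable for every bounded graph measurable $F$, with no semicontinuity?

\medskip
The answer is that $B$ must be onto, and that this suffices (Theorem \ref{thmI}). If $B$ is not onto, then for every $A$ there is an arbitrarily small, time dependent $F$ for which \eqref{sys} has no mild solution, whatever $x_0$ and $u$ are. One may take $F$ single valued and Borel, or upper semicontinuous with at most two points in each value. The application in \cite{KP} has $B=I$, and so belongs to the only case in which semicontinuity can be deleted.

\medskip\noindent\textbf{Problem II:} Let $\phi\in X^*$ and $g\in X$ satisfy $\ip\phi g>0$, and let
\begin{equation}\label{relay}
F(x)=-\Sgn(\ip\phi x)\,g,\qquad
\Sgn(s)=\begin{cases}\{s/|s|\},&s\ne0,\\ \{-1,1\},&s=0.\end{cases}
\end{equation}
If the linear part is approximately controllable and $\ip\phi{x_0}\neq0$, when is \eqref{sys} approximately controllable from $x_0$?

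\medskip
Here the answer depends on the gain from the control to the sensor,
\begin{equation}\label{gain}
G(\omega)=B^*\big((1+i\omega)^\alpha-A^*\big)^{-1}\phi,\qquad\omega\in\R .
\end{equation}
Suppose that $\alpha<1$ and that $\norm{G(\omega)}$ is comparable at infinity to a regularly varying function. We prove (Corollary \ref{test}) that approximate controllability holds if and only if
\begin{equation}\label{int}
\int^\infty\frac{d\omega}{\omega^{2+2\alpha}\norm{G(\omega)}^2}<\infty .
\end{equation}
If the integral diverges, the relay never switches, and all solutions stay in a closed half-space (Theorem \ref{barrier}). If it converges, finitely many switchings suffice (Theorem \ref{cross}). For $\phi\in D(A^*)$ no regular variation is needed, and the criterion is $B^*\phi\ne0$.

\begin{remark}
The obstruction in Problem II does not depend on the size of $g$, and it is specific to fractional order. For $\alpha=1$ it is absent in finite dimensions and in the diffusion system of Section \ref{app}.
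\end{remark}

We now discuss earlier work. Results that transfer approximate controllability from the linear part usually assume a continuous nonlinearity, as in \cite{M}, or an upper semicontinuous one with convex values, as in \cite{MVRM} for fractional inclusions in Hilbert spaces. In Banach spaces, \cite{KP} uses lower semicontinuity to get around the nonlinearity of the duality map. More recently, Jindal, Arora and Mohan \cite{JAM} removed that difficulty for neutral integro-differential inclusions with Clarke subdifferentials, which are again upper semicontinuous and convex valued. None of these results covers \eqref{relay}.

It is classical that an uncontrolled equation with a discontinuous right-hand side may have no solution \cite{F}. For ordinary differential equations, transversality to the discontinuity restores existence; see \cite{F,LR}. Discontinuous fractional equations are usually replaced by their Filippov convexification \cite{D,Ga}. In our problems the control is chosen after $F$ and may be arbitrarily large, so one might expect it to produce the required transversality. We know of no earlier result that decides when it can.

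The proofs have to deal with the following difficulties.
\begin{itemize}
\item[(1)] In Problem I, one small nonlinearity has to defeat all controls, even when $B$ has dense range. We use many short pulses of a periodic relay. An averaging argument finds a pulse during which the control is ineffective and the state is close to a switching level.
\item[(2)] In Problem II, the relay could switch infinitely often, or the sensor could vanish on a set of positive measure. We therefore prove that the relay signal has, essentially, half a derivative in $L^2$. A two-valued function with this regularity is constant.
\item[(3)] For the converse, every switching creates a singularity $(t-s)_+^\alpha$ at the sensor. The control has to cancel it exactly, while hardly moving the final state.
\end{itemize}
Several tools are borrowed. The convexity inequality used in (1) is well known in smoother settings \cite{LL}. In (2) we combine the positivity method for monotone Volterra equations \cite{GLS} with an elementary case of the criteria for constant functions in \cite{Br,Ig}. In (3) we use dither \cite{ZS} and the usual construction of a parametrix \cite{H}.

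Section 2 contains preliminaries and Section 3 lists the hypotheses. Section 4 solves Problem I, Section 5 treats Problem II, and Section 6 gives the application.

\section{Preliminaries}
All spaces are real, and are complexified when transforms are taken. We assume $\psi\in C^1([a,b])$ and $\psi'>0$. The substitution $t\mapsto\psi(t)-\psi(a)$ preserves null sets and square integrability. It turns the mild solutions of \cite{KP} into those for $\psi(t)=t$. We therefore take $a=0$ and $\psi(t)=t$ from now on.

Kernels and forcing terms are extended by zero to negative times. We write $*$ for convolution on $\R$, $I^\nu$ for the Riemann--Liouville integral, and $\hat v(\omega)=\int e^{-i\omega t}v(t)\,dt$. For $t>0$ put $\kappa(t)=t^{\alpha-1}/\Gamma(\alpha)$ and
\[
K(t)=t^{\alpha-1}\int_0^\infty\alpha\theta M_\alpha(\theta)T(t^\alpha\theta)\,d\theta,\qquad S=I^{\gamma-\alpha}K,
\]
where $M_\alpha$ is the Wright function. For $\alpha=1$ we have $K=S=T$.

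\begin{definition}
A mild solution of \eqref{sys} is a function
\begin{equation}\label{mild}
q(t)=S(t)x_0+\big(K*(f+Bu)\big)(t),\qquad 0<t\le b,
\end{equation}
where $f\in L^1([0,b],X)$ and $f(t)\in F(t,q(t))$ almost everywhere. The system is approximately controllable from $x_0$ if the values $q(b)$, taken over all controls and all mild solutions, are dense in $X$. It is approximately controllable if this holds for every $x_0$.
\end{definition}

The following facts are standard \cite{GT}. The families $K$ and $S$ are strongly continuous for $t>0$, with $\norm{K(t)}\le Ct^{\alpha-1}$ and $\norm{S(t)}\le Ct^{\gamma-1}$. The Laplace transform of $K$ is $(z^\alpha-A)^{-1}$. Dominated convergence gives
\begin{equation}\label{init}
\Gamma(\alpha)t^{1-\alpha}K(t)x\to x,\qquad \Gamma(\gamma)t^{1-\gamma}S(t)x\to x\qquad(t\to0+).
\end{equation}
Since $\alpha>\frac12$, the function $K*v$ is continuous and vanishes at $0$ whenever $v\in L^2([0,b],X)$. If $u$ is extended by zero, then
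\begin{equation}\label{transfer}
\big(e^{-t}\ip\phi{K*Bu}\big)^{\wedge}(\omega)=\big(G(\omega),\widehat{e^{-t}u}(\omega)\big),
\end{equation}
where $(\cdot,\cdot)$ is the complex bilinear extension of the inner product of $Y$. Also $G$ is bounded and $G(-\omega)=\overline{G(\omega)}$.

\begin{lemma}\label{sector}
Let $\alpha<1$ and $\frac\pi2<\vartheta<\frac\pi{2\alpha}$.
\begin{itemize}
\item[(1)] On the sector $|\arg z|\le\vartheta$, the function $(z^\alpha-A)^{-1}$ is holomorphic and $O(|z|^{-\alpha})$, and $z^\alpha(z^\alpha-A)^{-1}x\to x$ as $|z|\to\infty$ for every $x\in X$.
\item[(2)] $K$, $S$ and $K_1=\kappa*K$ are analytic on $(0,\infty)$ in the operator norm, and $\norm{K_1(t)}+t\norm{K_1'(t)}\le Ct^{2\alpha-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
The bound in (1) follows from $\norm{(\lambda-A)^{-1}}\le C/\re\lambda$. The limit is clear on $D(A)$ and extends by density. The Laplace transforms of $K$, $S$ and $K_1$ are thus $O(|z|^{-\alpha})$, $O(|z|^{-\gamma})$ and $O(|z|^{-2\alpha})$ on the sector. Inverting them along the rays $\arg z=\pm\vartheta$, joined by an arc of radius $1/t$, gives (2).
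\end{proof}

\begin{lemma}\label{kato}
Let $\alpha<1$, $y_*\in\R$, $h\in L^1(0,\tau)$ and $y=y_*+I^\alpha h$. If $\sigma$ is measurable, $|\sigma|\le1$ and $\sigma y=|y|$ almost everywhere on $(0,\tau)$, then
\[
\int_0^\tau\sigma h\,dt\ge-\frac{\tau^{1-\alpha}}{\Gamma(2-\alpha)}|y_*| .
\]
\end{lemma}
\begin{proof}
Extend $h$ by zero, so that $y=y_*$ for $t<0$. Marchaud's inversion formula \cite[Theorem 6.1]{SKM} states that, with convergence in $L^1$,
\[
h(t)=\lim_{\epsilon\to0}\frac{\alpha}{\Gamma(1-\alpha)}\int_\epsilon^\infty\frac{y(t)-y(t-s)}{s^{1+\alpha}}\,ds .
\]
For every $s>0$,
\[
\int_0^\tau\sigma(t)\big(y(t)-y(t-s)\big)dt\ge\int_0^\tau\big(|y(t)|-|y(t-s)|\big)dt\ge-\min(s,\tau)|y_*| .
\]
Integration in $s$ proves the claim.
\end{proof}

A continuous function $\ell:[1,\infty)\to(0,\infty)$ is slowly varying if $\ell(c\omega)/\ell(\omega)\to1$ as $\omega\to\infty$ for every $c>0$. Potter's bound \cite[Theorem 1.5.6]{BGT} states that then, for every $\epsilon>0$,
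\begin{equation}\label{potter}
\ell(x)/\ell(y)\le C_\epsilon\max(x/y,\,y/x)^\epsilon\qquad(x,y\ge1).
\end{equation}
Let $H^\nu_\ell$ be the space on $\R$ with the norm
\[
\norm v_{H^\nu_\ell}^2=\int_\R\frac{(1+|\omega|)^{2\nu}}{\ell(1+|\omega|)^2}|\hat v(\omega)|^2d\omega .
\]
For $\ell=1$ this is the Sobolev space $H^\nu$. By \eqref{potter} and Peetre's inequality, multiplication by a function in $C_c^\infty(\R)$ is bounded on $H^\nu_\ell$. We write $\Delta_sv(t)=v(t)-v(t-s)$.

\begin{lemma}\label{diff}
For $\nu\in\R$, $0<\theta<1$ and $0<s_0\le1$,
\[
\norm v^2_{H^{\nu+\theta}_\ell}\asymp\norm v^2_{H^\nu}+\int_0^{s_0}\frac{\norm{\Delta_sv}_{H^\nu}^2}{s^{1+2\theta}\ell(1/s)^2}\,ds .
\]
\end{lemma}
\begin{proof}
By Tonelli's theorem it suffices to check that
\[
1+\int_0^{s_0}\frac{|1-e^{-is\omega}|^2}{s^{1+2\theta}\ell(1/s)^2}\,ds\asymp\frac{(1+|\omega|)^{2\theta}}{\ell(1+|\omega|)^2}.
\]
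For $|\omega|\le1/s_0$ both sides are comparable to $1$. Otherwise substitute $s=r/|\omega|$. The upper bound follows from \eqref{potter} with $\epsilon<\min(\theta,1-\theta)$, and the range $\frac12<r<1$ gives the lower bound.
\end{proof}

\section{Hypotheses}
The assumptions on $X,Y,A,B$ and $\alpha$ stated after \eqref{sys} hold throughout. The semigroup may be compact, but we never use this. We refer to the following conditions.
\begin{itemize}
\item[(C)] The set $\{(K*Bu)(b):u\in L^2([0,b],Y)\}$ is dense in $X$.
\item[(F1)] $F$ is graph measurable and has nonempty values.
\item[(F2)] The values of $F$ are closed and convex.
\item[(F3)] $F(t,\cdot)$ is lower semicontinuous for every $t$.
\item[(F4$'$)] $\sup\{\norm v:v\in F(t,x),\ t\in[0,b],\ x\in X\}<\infty$.
\end{itemize}
Conditions (C) and (F1)--(F3) are those of \cite{KP}, and (F4$'$) implies the growth condition (F4) used there. For the gain \eqref{gain} we consider three conditions.
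\begin{itemize}
\item[(G1)] $\norm{G(\omega)}\le C\omega^{-\alpha-1/2}\ell(\omega)$ for $\omega\ge1$, where $\ell$ is slowly varying and $\int_1^\infty\omega^{-1}\ell(\omega)^{-2}d\omega=\infty$.
\item[(G2)] $\norm{G(\omega)}\ge c\,\omega^{-\alpha-1/2}$ for some $c>0$ and all large $\omega$, and \eqref{int} holds.
\item[(G3)] There are $N$, $\omega_0\ge1$ and constants $C_j$ such that $\norm{G(\omega)}\ge\omega^{-N}$ and $\norm{G^{(j)}(\omega)}\le C_j\omega^{-j/2}\norm{G(\omega)}$ for all $\omega\ge\omega_0$ and $j\ge1$.
\end{itemize}

\begin{remark}\label{G23}
For $\alpha<1$, (G2) implies (G3). Indeed, Lemma \ref{sector} and Cauchy's estimates give $\norm{G^{(j)}(\omega)}\le C_j\omega^{-\alpha-j}\le C_j'\omega^{1/2-j}\norm{G(\omega)}$ for large $\omega$.
\end{remark}

\section{Removal of Lower Semicontinuity}
Fix $\delta>0$. We call a multimap $F$ \emph{admissible} if it has the following properties: its graph is Borel, it has a Borel selection, $F(t,\cdot)$ is upper semicontinuous for every $t$, and each value consists of one or two points of norm at most $\delta$. We first exclude bounded data on one time interval.

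\begin{lemma}\label{trap}
Suppose that $B$ is not onto. Let $0<2c\le b$ and $R>0$. There is an admissible $F$ on $[c,2c)\times X$ with the following property. Let $q$ be given by \eqref{mild} on $(0,2c]$, where
\[
\norm{x_0}\le R,\quad\norm u_{L^2(0,2c)}\le R,\quad\norm f_{L^\infty(0,2c)}\le\delta,\quad f=0\text{ on }(c/2,c).
\]
Then the inclusion $f(t)\in F(t,q(t))$ fails on a subset of $[c,2c)$ of positive measure.
\end{lemma}
\begin{proof}
Since $B$ is not onto, $B^*$ is not bounded below. Since $X$ is reflexive, $D((A^*)^2)$ is dense in $X^*$. Hence for every $\epsilon>0$ we can choose $\phi\in D((A^*)^2)$ and $g\in X$ with
\[
\norm\phi=2/\delta,\qquad\norm{B^*\phi}\le\epsilon,\qquad\norm g\le\delta,\qquad\ip\phi g=1 .
\]
The number $\epsilon$ is fixed below. The function $e=\ip\phi{Bu}$ satisfies $\norm e_{L^2(0,2c)}\le\epsilon R$. In the first three steps $\alpha<1$.

\textbf{STEP-I:} Construction of $F$.
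Let $L\ge2$ and let $n$ be a multiple of $40$. Put
\[
\tau=\frac c{nL},\qquad d=\frac{\tau^\alpha}8,\qquad t_j=c+jL\tau,\qquad J_j=[t_j,t_j+\tau].
\]
For $t\in J_j$, $0\le j<n$, define
\[
F(t,x)=-\Sgn\Big(\sin\frac{\pi(\ip\phi x-jd)}{20d}\Big)g,
\]
and let $F(t,x)=\{0\}$ at all other times. This multimap is admissible.

Suppose that the inclusion holds almost everywhere. Then $f=\rho g$ on $(c/2,2c)$, where $|\rho|=1$ on the intervals $J_j$, and we put $\rho=0$ everywhere else. Let $y=\ip\phi q$. Comparing Laplace transforms gives
\[
\ip\phi{K(t)x}=\kappa(t)\ip\phi x+\ip{A^*\phi}{K_1(t)x}.
\]
Therefore $y=w+\kappa*(\rho+e)$, where
\[
w=\ip\phi{Sx_0}+\ip{A^*\phi}{K_1*(f+Bu)}+\kappa*\big(\one_{(0,c/2)}\ip\phi f\big).
\]
By Lemma \ref{sector}, $K_1(0+)=0$ and $K_1'$ is integrable on $(0,b)$. Thus $w$ is absolutely continuous on $[c,2c]$ and $\norm{w'}_{L^1(c,2c)}\le W$. The constant $W$ depends on $\phi,c,R,\delta$, but not on $n$ or on the particular $x_0,u,f$.

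\textbf{STEP-II:} Averaging and choice of the parameters.
Let $C_\alpha=\max(1,\norm\kappa_{L^2(0,1)})$. For $0\le j<n$ define
\begin{align*}
m_j(v)&=\int_0^{t_{j+1}}|\kappa(t_{j+1}-s)-\kappa(t_j-s)|\,|v(s)|\,ds,\\
V_j&=\norm{w'}_{L^1(t_j,t_{j+1})}+m_j(\rho)+m_j(e)+C_\alpha\tau^{\alpha-1/2}\norm e_{L^2(J_j)} .
\end{align*}
Then $|y(t_{j+1})-y(t_j)|\le V_j$. On $J_j$ we write
\begin{equation}\label{local}
y=w_j+\kappa*\big(\one_{J_j}(\rho+e)\big),\qquad w_j=w+\kappa*\big(\one_{(0,t_j)}(\rho+e)\big).
\end{equation}
The function $w_j$ is absolutely continuous on $J_j$ and $w_j(t_j)=y(t_j)$. Because $\kappa$ decreases on $(0,\infty)$, Fubini's theorem gives
\begin{equation}\label{var}
\norm{w_j'}_{L^1(J_j)}+C_\alpha\tau^{\alpha-1/2}\norm e_{L^2(J_j)}\le V_j .
\end{equation}

The intervals $J_i$ are equally spaced, so their contributions to $m_j(\rho)$ telescope. Hence
\[
m_j(\rho)\le2\int_0^\tau\kappa(L\tau-s)\,ds\le2(L-1)^{\alpha-1}\tau^\alpha .
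\]
Let $s^+$ denote the least $t_j>s$. For almost every $s\in(0,2c)$ we have $\sum_j|\kappa(t_{j+1}-s)-\kappa(t_j-s)|\le2\kappa(s^+-s)$. Moreover,
\[
\int_0^{2c}\kappa(s^+-s)^2ds\le2n\int_0^{L\tau}\kappa(s)^2ds\le2nC_\alpha^2(L\tau)^{2\alpha-1}.
\]
By the Cauchy--Schwarz inequality, the two terms of $V_j$ that involve $e$ have sum over $j$ at most $4C_\alpha n^{1/2}(L\tau)^{\alpha-1/2}\epsilon R$. Since $nL\tau=c$, we obtain
\[
\frac1n\sum_{j=0}^{n-1}V_j\le\tau^\alpha\Big[2(L-1)^{\alpha-1}+4C_\alpha c^{-1/2}L^\alpha R\epsilon+WLc^{-1}\tau^{1-\alpha}\Big].
\]
Choose $L$ large, then $\epsilon$ small (which fixes $\phi$, $g$ and $W$), and then $n$ large, so that the bracket is at most $1/320$. These choices do not depend on $x_0,u,f$. The mean of the $V_j$ is now at most $d/40$. So there is an index $i$ with
\[
V_i+V_{i+1}+\dots+V_{i+39}\le d .
\]

\textbf{STEP-III:} The contradiction.
Choose $p\in d\mathbb Z$ with $|y(t_i)-p|\le d$, and then $j\in\{i,\dots,i+39\}$ with $p\in jd+40d\mathbb Z$. It follows that
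\[
|y(t_j)-p|+V_j\le2d .
\]
Recall that $\Gamma\ge\frac12$ on $[1,2]$. By \eqref{local} and \eqref{var}, on $J_j$ we have
\[
|y-p|\le|y(t_j)-p|+V_j+\frac{\tau^\alpha}{\Gamma(1+\alpha)}\le18d<20d .
\]
Thus $\sigma=-\rho$ satisfies $\sigma(y-p)=|y-p|$ almost everywhere on $J_j$. With fractional integrals based at $t_j$, formula \eqref{local} reads
\[
y-p=y(t_j)-p+I^\alpha h,\qquad h=\rho+e+I^{1-\alpha}w_j' .
\]
Lemma \ref{kato} and \eqref{var} yield
\begin{align*}
-2\tau^{1-\alpha}|y(t_j)-p|\le\int_{J_j}\sigma h\,dt
&\le-\tau+\tau^{1/2}\norm e_{L^2(J_j)}+2\tau^{1-\alpha}\norm{w_j'}_{L^1(J_j)}\\
&\le-\tau+2\tau^{1-\alpha}V_j .
\end{align*}
Hence $\tau\le4d\tau^{1-\alpha}=\tau/2$, which is impossible.

\textbf{STEP-IV:} The case $\alpha=1$.
Put $\tau=c/n$, $t_j=c+j\tau$ and $\phi_t=\phi-(t-t_j)A^*\phi$ for $t\in[t_j,t_{j+1})$. Define
\[
F(t,x)=-\Sgn\big(\sin(2\pi\ip{\phi_t}x/\tau)\big)g .
\]
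Suppose again that the inclusion holds almost everywhere, so that $f=\rho g$ with $|\rho|=1$ on $[c,2c)$. Since $A^*\phi\in D(A^*)$, the function $w=\ip{A^*\phi}q$ is absolutely continuous, and $\norm{w'}_{L^1(c,2c)}\le W$ with $W$ independent of $n,x_0,u,f$. On $[t_j,t_{j+1})$ the function $y(t)=\ip{\phi_t}{q(t)}$ satisfies
\[
y'=\rho+e-(t-t_j)w'.
\]
Let $D=\operatorname{dist}(y,\tau\mathbb Z)\in[0,\tau/2]$. Then $D'=-\rho y'$ almost everywhere, since both sides vanish almost everywhere on the set where $y\in\frac\tau2\mathbb Z$. So $D'\le-1+|e|+\tau|w'|$. Integrating over each interval and summing gives
\[
c/2\le c^{1/2}\epsilon R+\tau W .
\]
This is false if $\epsilon$ is chosen small and then $n$ is chosen large.
\end{proof}

\begin{theorem}\label{thmI}
Let $\frac12<\alpha\le1$. The following are equivalent.
\begin{itemize}
\item[(1)] $B$ maps $Y$ onto $X$.
\item[(2)] System \eqref{sys} is approximately controllable for every $F$ satisfying (F1) and (F4$'$).
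\item[(3)] System \eqref{sys} is approximately controllable for every $F$ satisfying (F1), (F2) and (F4$'$).
\end{itemize}
If $B$ is not onto, then for every $\delta>0$ there is an admissible $F$ such that \eqref{sys} has no mild solution on any interval $(0,b']$, for any $x_0$ and any control.
\end{theorem}
\begin{proof}
Suppose that $B$ is not onto. For $n\ge1$ put $c_n=4^{-n}b$. On $[c_n,2c_n)$ let $F$ be given by Lemma \ref{trap} with $R=n$, and put $F=\{0\}$ at all other times. In particular $F=\{0\}$ on $(c_n/2,c_n)$. A mild solution on $(0,b']$ would contradict Lemma \ref{trap} for all large $n$. This proves the last assertion. A Borel selection of $F$ satisfies (F1), (F2) and (F4$'$), and it admits no solution either. Hence (3) implies (1). Clearly (2) implies (3).

Assume (1). As $Y$ is a Hilbert space, $B$ has a bounded right inverse $B^\dagger$. A functional that annihilates the set in (C) annihilates $K(t)X$ for $0<t<b$, and so vanishes by \eqref{init}. Thus (C) holds. Given $x_0$ and a target, choose a control $v$ such that $q=Sx_0+K*Bv$ ends as close to the target as required. By (F1), the multimap $t\mapsto F(t,q(t))$ has a measurable graph. By Aumann's theorem \cite{W} it has a measurable selection $f$, which is bounded. Then $q$ is a mild solution for the control $v-B^\dagger f$.
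\end{proof}

\section{Approximate Controllability with a Thermostat}
In this section $F$ is the relay \eqref{relay}, with $\ip\phi g>0$, and $k(t)=\ip\phi{K(t)g}$. The system is invariant under $(x_0,u,q)\mapsto(-x_0,-u,-q)$, so it suffices to consider $\ip\phi{x_0}>0$.

\begin{theorem}\label{barrier}
Let $\frac12<\alpha<1$, assume (G1), and let $\ip\phi{x_0}>0$. For every control, every mild solution of \eqref{sys} satisfies
\[
f=-g\ \text{ almost everywhere},\qquad\ip\phi{q(t)}\ge0\ \text{ for }0<t\le b .
\]
In particular, $\norm{q(b)-x_1}\ge-\ip\phi{x_1}/\norm\phi$ for all $x_1\in X$, and the system is not approximately controllable from $x_0$.
\end{theorem}
\begin{proof}
\textbf{STEP-I:} A scalar equation.
Write $f=(2\chi-1)g$ with $\chi(t)\in\{0,1\}$, extend $\chi$ and $u$ by zero, and put $y=\ip\phi q$. Outside a null set, $y\le0$ where $\chi=1$ and $y\ge0$ where $\chi=0$. Hence, for $t,t'\in(0,b)$ outside this set,
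\begin{equation}\label{mono}
\big(\chi(t)-\chi(t')\big)\big(y(t)-y(t')\big)\le0 .
\end{equation}
By \eqref{init} there is $0<t_0<\min(1,b/2)$ such that $y>0$ on $(0,2t_0]$. So $\chi=0$ there. On $(0,b]$ we have
\[
y=w_0+2k*\chi,\qquad w_0(t)=\ip\phi{S(t)x_0}-\int_0^tk(s)\,ds+\ip\phi{(K*Bu)(t)} .
\]
The first two terms of $w_0$ are smooth on $(0,\infty)$. By \eqref{transfer} and (G1), the third term multiplied by $e^{-t}$ belongs to $H^{\alpha+1/2}_\ell$. Multiplying $w_0$ by a cutoff in $C_c^\infty(0,\infty)$, we obtain a compactly supported $w\in H_\ell^{\alpha+1/2}$ with $w=w_0$ on $[t_0,b]$.

\textbf{STEP-II:} An estimate for differences.
Let $0<s<t_0$. For almost every $t<b$,
\begin{equation}\label{sign}
\Delta_s\chi(t)\,\big[\Delta_sw(t)+2(k*\Delta_s\chi)(t)\big]\le0 .
\end{equation}
Indeed, the first factor vanishes for $t\le2t_0$. For $t>2t_0$ the bracket equals $\Delta_sy(t)$, and \eqref{mono} applies.

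By Lemma \ref{sector}, the Laplace transform of $k$ is $z^{-\alpha}(\ip\phi g+o(1))$ as $|z|\to\infty$ in $\re z\ge0$. In that half-plane $\re z^{-\alpha}\ge\cos(\pi\alpha/2)|z|^{-\alpha}$. We can therefore fix $\lambda>0$ so large that $k_\lambda=e^{-\lambda t}k\in L^1(\R)$ satisfies
\[
\re\widehat{k_\lambda}(\omega)\ge c(1+|\omega|)^{-\alpha}\qquad(\omega\in\R)
\]
for some $c>0$. Put $v=e^{-\lambda t}\one_{(0,b)}\Delta_s\chi$. Since $k$ vanishes for negative times, $e^{-\lambda t}(k*\Delta_s\chi)=k_\lambda*v$ for $t<b$. Multiply \eqref{sign} by $e^{-2\lambda t}$ and integrate over $(0,b)$. Plancherel's theorem gives
\[
c'\norm v^2_{H^{-\alpha/2}}\le2\int v\,(k_\lambda*v)\,dt\le-\int v\,e^{-\lambda t}\Delta_sw\,dt\le C\norm v_{H^{-\alpha/2}}\norm{\Delta_sw}_{H^{\alpha/2}},
\]
with positive constants independent of $s$.

Let $t_0<b'<b$, and take $\zeta\in C_c^\infty(-1,b)$ with $\zeta=1$ on $[0,b']$. Then
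\[
\Delta_s(\zeta\chi)=\zeta e^{\lambda t}v+(\Delta_s\zeta)\,\chi(\cdot-s),
\]
and the last term is $O(s)$ in $L^2$. Consequently
\begin{equation}\label{key}
\norm{\Delta_s(\zeta\chi)}_{H^{-\alpha/2}}\le C\norm{\Delta_sw}_{H^{\alpha/2}}+Cs\qquad(0<s<t_0).
\end{equation}

\textbf{STEP-III:} The relay does not switch.
Put $\theta=(1+\alpha)/2$, which is less than $1$. Square \eqref{key} and integrate against $s^{-1-2\theta}\ell(1/s)^{-2}ds$. The right side is finite by \eqref{potter} and Lemma \ref{diff} with $\nu=\alpha/2$. Lemma \ref{diff} with $\nu=-\alpha/2$ then shows that $\zeta\chi\in H^{1/2}_\ell$. The same lemma with $\nu=0$ and $\theta=\frac12$ gives
\begin{equation}\label{half}
\int_0^{t_0}\frac{\norm{\Delta_s(\zeta\chi)}_{L^2}^2}{s^2\ell(1/s)^2}\,ds<\infty .
\end{equation}
Since $\chi$ takes only the values $0$ and $1$,
\[
\norm{\Delta_s(\zeta\chi)}_{L^2}^2\ge\int_{-\infty}^{b'}|\Delta_s\chi|\ge\sup_{t\le b'}\int_{t-s}^t\chi\ge\frac s{2b'}\int_0^{b'}\chi .
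\]
By (G1), $\int_0^{t_0}s^{-1}\ell(1/s)^{-2}ds=\infty$. So \eqref{half} forces $\int_0^{b'}\chi=0$. Letting $b'\to b$, we find that $\chi=0$ almost everywhere. Thus $y\ge0$ almost everywhere, and by continuity everywhere on $(0,b]$.
\end{proof}

For the converse we need to prescribe the sensor reading up to a smooth error.

\begin{lemma}\label{param}
Assume (G3), and assume that $K$ is smooth on $(0,\infty)$ in the operator norm. Let $J\subset(0,b)$ be a compact interval. There are $r\in C^\infty(\R)$ and $\Phi\in C(J,X)$ with the following property. If $z\in C(\R)$ is supported in $J$ and
\begin{equation}\label{allowed}
\int_{\omega_0}^\infty|\widehat{e^{-t}z}(\omega)|^2\norm{G(\omega)}^{-2}d\omega<\infty,
\end{equation}
then some $u_z\in L^2([0,b],Y)$ satisfies
\[
\ip\phi{K*Bu_z}=z-r*z\ \text{ on }[0,b],\qquad(K*Bu_z)(b)=\int_J\Phi(s)z(s)\,ds .
\]
Condition \eqref{allowed} holds for every smooth $z$ supported in $J$.
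\end{lemma}
\begin{proof}
Take a real even $\eta\in C_c^\infty(\R)$ equal to $1$ near $[-\omega_0,\omega_0]$, and put $H=(1-\eta)\overline G/\norm G^2$. Then $(G,H)=1-\eta$ and $H(-\omega)=\overline{H(\omega)}$. By (G3) and Leibniz's rule,
\[
\norm{H^{(j)}(\omega)}\le C_j'(1+|\omega|)^{N-j/2}.
\]
For each $l$, the derivative $\partial_\omega^j(\omega^lH)$ is therefore integrable for all large $j$. It follows that the inverse Fourier transform $\check H$ is a real $Y$-valued distribution which is smooth away from $0$ and decreases rapidly at infinity with all its derivatives.

Take $\zeta\in C_c^\infty(\R)$ equal to $1$ near $0$, with $J+\operatorname{supp}\zeta\subset(0,b)$. Then $Z=(1-\zeta)\check H$ is a Schwartz function. Put $E=e^t\zeta\check H$ and $u_z=E*z$. This distribution has compact support in $(0,b)$, and
\[
\widehat{e^{-t}u_z}=(H-\hat Z)\,\widehat{e^{-t}z}
\]
is square integrable by \eqref{allowed}. Hence $u_z\in L^2([0,b],Y)$. Define $r$ by $\widehat{e^{-t}r}=\eta+(G,\hat Z)$. The right side decreases rapidly, so $r$ is smooth. The first identity now follows from \eqref{transfer}, as both of its sides are continuous.

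Since $H$ has polynomial growth, $E$ is a finite sum $\sum_l\partial_t^lE_l$ with continuous $E_l$ supported in $\operatorname{supp}\zeta$. Integration by parts gives the second identity, with
\[
\Phi(s)=\sum_l\int K^{(l)}(b-s-t)BE_l(t)\,dt .
\]
The last assertion follows from the lower bound in (G3).
\end{proof}

\begin{theorem}\label{cross}
Assume (C) and $\ip\phi{x_0}\ne0$. Assume also one of the following:
\begin{itemize}
\item[(a)] $\frac12<\alpha<1$ and (G2) holds;
\item[(b)] $\alpha=1$, the semigroup is analytic, $k$ has bounded variation on $[0,b]$, and (G3) holds.
\end{itemize}
Then \eqref{sys} is approximately controllable from $x_0$. The solutions can be chosen so that $\ip\phi{q(t)}$ has only finitely many zeros.
\end{theorem}
\begin{proof}
Lemma \ref{param} applies in both cases, by Lemma \ref{sector} and Remark \ref{G23}. We may assume $\ip\phi{x_0}>0$. Fix $x_1\in X$ and $\epsilon>0$.

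\textbf{STEP-I:} A reference trajectory.
By (C), there is $u_0\in C_c^\infty((0,b),Y)$ such that $q_0=Sx_0+K*Bu_0$ and $y_0=\ip\phi{q_0}$ satisfy $\norm{q_0(b)-x_1}<\epsilon$ and $y_0(b)\ne0$. Let $\varsigma$ be the sign of $y_0(b)$. The function $y_0$ is smooth on $(0,b]$, and by \eqref{init} it has a positive lower bound near $0$. For small $t_0>0$ put
\[
t_1=b-t_0,\qquad\bar\rho=-\one_{(0,t_0)}-\varsigma\one_{(t_1,b)},\qquad\bar y=y_0+k*\bar\rho .
\]
We have $\sup_t\norm{(K*\bar\rho g)(t)}\le Ct_0^\alpha$. So we can fix $t_0$ such that
\begin{equation}\label{ref}
\norm{(K*\bar\rho g)(b)}<\epsilon,\qquad\inf_{(0,t_0]}\bar y>0,\qquad\inf_{[t_1,b]}\varsigma\bar y>0 .
\end{equation}
Let $r$ and $\Phi$ be given by Lemma \ref{param} for $J=[t_0/2,b-t_0/2]$.

\textbf{STEP-II:} The switching times.
Let $n\to\infty$ through the integers with $(-1)^n=-\varsigma$. Put $\tau=(t_1-t_0)/n$ and $s_j=t_0+j\tau$ for $0\le j\le n$. Let $\rho_n=(-1)^j$ on $(s_j,s_{j+1})$ for $0\le j<n$, and let $\rho_n=\bar\rho$ outside $[t_0,t_1]$. Thus $\rho_n$ changes sign at every $s_j$, and $\rho_n\to\bar\rho$ weakly$^*$ in $L^\infty$. Since $K(\cdot)g$ is Bochner integrable on $(0,b)$, the functions $K*\rho_ng$ are equicontinuous and converge to $K*\bar\rho g$ uniformly on $[0,b]$.

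Put $v_n=k*\rho_n$. In case (a), let $\tilde v_n$ be a mollification of $v_n$ at scale $\tau$. In case (b) the $v_n$ are uniformly Lipschitz on $[0,b]$, and we put $\tilde v_n=v_n$. In both cases $\tilde v_n-v_n\to0$ uniformly on $J$, and the Lipschitz constant of $\tilde v_n$ on $J$ is $o(1/\tau)$. Take a smooth $\zeta$ supported in $J$ and equal to $1$ near $[t_0,t_1]$, and set
\[
z_n^0=\zeta(\tilde v_n-v_n).
\]
This function satisfies \eqref{allowed}. In case (b) it is zero. In case (a), $\zeta\tilde v_n$ is smooth. Since $\rho_n$ is a step function, the Fourier transform of $e^{-t}v_n$ is $O((1+|\omega|)^{-1-\alpha})$ for fixed $n$. The same is true of $e^{-t}\zeta v_n$, and so \eqref{allowed} follows from \eqref{int}.

\textbf{STEP-III:} The control.
Fix $P,Q\in C_c^\infty(\R)$ as follows. The function $P$ is odd, supported in $[-1,1]$ and nonnegative on $[0,1]$, with $P(s)=s$ on $[0,\frac12]$. The function $Q$ is supported in $[-\frac12,\frac12]$, with $Q(0)=1$ and $\int Q=0$. Put
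\[
C_0=1+\max_{[t_0,t_1]}|\bar y|,\qquad\Lambda=2+C_0\norm{Q'}_\infty .
\]
For real numbers $c_0,\dots,c_n$ define $z_n=z_n^0+z_n^1+z_n^2$, where
\[
z_n^1(t)=\Lambda\sum_{j=0}^n(-1)^{j+1}P\Big(\frac{t-s_j}\tau\Big),\qquad
z_n^2(t)=\sum_{j=0}^nc_jQ\Big(\frac{t-s_j}\tau\Big).
\]
For large $n$, $z_n$ is supported in $J$ and satisfies \eqref{allowed}. Let
\[
q_n=Sx_0+K*\big(\rho_ng+B(u_0+u_{z_n})\big).
\]
By Lemma \ref{param},
\[
\ip\phi{q_n}=w_n+z_n^1+z_n^2,\qquad w_n=y_0+v_n+z_n^0-r*z_n .
\]
Since $P$ and $Q$ have mean zero,
\[
\norm{r*z_n^1}_{C^1[0,b]}\le C\tau,\qquad\norm{r*z_n^2}_{C^1[0,b]}\le C\tau\max_j|c_j| .
\]
We impose the equations
\begin{equation}\label{cj}
c_j=-w_n(s_j),\qquad0\le j\le n .
\end{equation}
The right side is affine in $(c_j)$. Its linear part has norm $O(\tau)$ for the maximum norm, and its constant part is $-\bar y(s_j)+o(1)$, uniformly in $j$. So for large $n$ the system \eqref{cj} has a solution with $\max_j|c_j|\le C_0$. For this solution, $w_n-\bar y\to0$ uniformly on $(0,b]$. On $[t_0-\tau,t_1+\tau]$ we have $w_n=y_0+\tilde v_n-r*z_n$, which has Lipschitz constant $o(1/\tau)$ there.

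\textbf{STEP-IV:} $q_n$ is a mild solution for large $n$.
By construction, every term of $-\rho_nz_n^1$ is nonnegative. If $0<|t-s_j|\le\tau/2$, then $-\rho_n(t)z_n^1(t)\ge\Lambda|t-s_j|/\tau$. At the same points, \eqref{cj} gives
\begin{align*}
|w_n(t)+z_n^2(t)|&\le|w_n(t)-w_n(s_j)|+|c_j|\,\big|Q((t-s_j)/\tau)-1\big|\\
&\le(\Lambda-1)|t-s_j|/\tau .
\end{align*}
If $t<t_0-\tau/2$ or $t>t_1+\tau/2$, then $z_n^2(t)=0$, and $-\rho_n(t)w_n(t)>0$ by \eqref{ref}. Hence $-\rho_n(t)\ip\phi{q_n(t)}>0$ for all $t\in(0,b)$ other than $s_0,\dots,s_n$. This means that $F(q_n(t))=\{\rho_n(t)g\}$ at all these times.

Finally, the $z_n$ are uniformly bounded and tend to zero weakly$^*$. As $\Phi$ is continuous, $\int_J\Phi z_n\to0$ in $X$. Therefore $q_n(b)\to q_0(b)+(K*\bar\rho g)(b)$, and $\norm{q_n(b)-x_1}<2\epsilon$ for large $n$.
\end{proof}

\begin{corollary}\label{test}
Assume (C) and $\ip\phi{x_0}\ne0$.
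\begin{itemize}
\item[(1)] Let $\alpha<1$ and $\norm{G(\omega)}\asymp\omega^{-\nu}\ell(\omega)$ for large $\omega$, with $\ell$ slowly varying. Then \eqref{sys} is approximately controllable from $x_0$ if and only if \eqref{int} holds.
\item[(2)] Let $\alpha<1$ and $\phi\in D(A^*)$. Then \eqref{sys} is approximately controllable from $x_0$ if and only if $B^*\phi\neq0$.
\item[(3)] If $\alpha=1$ and $\dim X<\infty$, then \eqref{sys} is approximately controllable from $x_0$.
\end{itemize}
In the negative cases of (1) and (2), (G1) holds and the relay never switches.
\end{corollary}
\begin{proof}
(1) If $\nu>\alpha+\frac12$, the integral diverges and (G1) holds with the constant function in place of $\ell$. If $\nu<\alpha+\frac12$, then (G2) holds. Let $\nu=\alpha+\frac12$. If the integral diverges, we have (G1). If it converges, then
\[
\ell(\omega)^{-2}\asymp\int_\omega^{2\omega}s^{-1}\ell(s)^{-2}ds\to0,
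\]
so (G2) holds. Now apply Theorems \ref{barrier} and \ref{cross}.

(2) With $z=1+i\omega$ we have
\[
G(\omega)=z^{-\alpha}B^*\phi+z^{-\alpha}B^*(z^\alpha-A^*)^{-1}A^*\phi=z^{-\alpha}B^*\phi+O(\omega^{-2\alpha}).
\]
If $B^*\phi\ne0$, this gives (G2). If $B^*\phi=0$, it gives (G1), because $2\alpha>\alpha+\frac12$.

(3) Here $G$ is rational, and it is not identically zero by (C). So (G3) holds, and Theorem \ref{cross}(b) applies.
\end{proof}

\begin{remark}
The obstruction disappears if $\Sgn(0)$ is replaced by $[-1,1]$; then (C) alone suffices. To see this, give the unit ball $\mathcal B$ of $L^\infty(0,b)$ its weak$^*$ topology. The map $\rho\mapsto(K*\rho g)(b)$ is continuous from $\mathcal B$ to $X$. By (C) and a partition of unity, there is a continuous map $\rho\mapsto u_\rho\in L^2([0,b],Y)$ such that $q_\rho=Sx_0+K*(\rho g+Bu_\rho)$ ends within $\epsilon$ of the target. The multimap
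\[
\rho\mapsto\{\sigma\in\mathcal B:\sigma\ip\phi{q_\rho}=-|\ip\phi{q_\rho}|\text{ a.e.}\}
\]
has nonempty convex values and a closed graph. It has a fixed point by the Kakutani--Fan--Glicksberg theorem. The idea of taking the fixed point among the selections is used in \cite{JAM}. Thus, under (C), (G1) and $\alpha<1$, the convexified system has a dense reachable set, whereas the relay system started off the hyperplane is confined to a half-space.
\end{remark}

\begin{remark}
An irregular gain may satisfy neither (G1) nor (G2). We make no claim about such gains, or about initial states with $\ip\phi{x_0}=0$.
\end{remark}

\section{Application to a Diffusion System}\label{app}
We keep the diffusion operator and the integral sensor of \cite[Section 6]{KP}, but let the control act on a subinterval. Fix $0<p<\pi$ and $m\ge0$, and consider
\begin{equation}\label{heat}
\begin{cases}
{}^HD^{\alpha,\beta;\psi}_{0+}q\in\partial_\xi^2q-\Sgn\Big(\displaystyle\int_p^\pi(s-p)^mq(t,s)\,ds\Big)g(\xi)+\one_{(0,p)}(\xi)\,u(t,\xi),\\
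q(t,0)=q(t,\pi)=0,\qquad(I^{1-\gamma;\psi}_{0+}q)(0,\xi)=x_0(\xi),
\end{cases}
\end{equation}
for $0<t\le b$ and $0<\xi<\pi$. This is \eqref{sys}--\eqref{relay} with $X=L^2(0,\pi)$ and $Y=L^2(0,p)$. The operator $A$ is the Dirichlet Laplacian, $B$ is extension by zero, and $\phi(\xi)=(\xi-p)^m\one_{(p,\pi)}(\xi)$. The semigroup is compact, analytic and contractive.

\begin{theorem}\label{example}
Let $\frac12<\alpha\le1$, and let $g,x_0\in L^2(0,\pi)$ satisfy $\ip\phi g>0$ and $\ip\phi{x_0}\ne0$. The linear part of \eqref{heat} is approximately controllable. The system \eqref{heat} is approximately controllable from $x_0$ if and only if
\[
\alpha=1\qquad\text{or}\qquad\alpha(2m+1)<2 .
\]
In all other cases, $\ip\phi{x_0}\ip\phi{q(t)}\ge0$ on $(0,b]$ for every control and every mild solution.
\end{theorem}
\begin{proof}
We first verify (C); see \cite{FY} for results of this type. Let $e_n=\sqrt{2/\pi}\sin(n\xi)$. If $x$ is orthogonal to the set in (C), then $B^*K(t)x=0$ on $(0,b)$, and by analyticity for all $t>0$. Taking Laplace transforms and continuing analytically, we get $B^*(\lambda-A)^{-1}x=0$ on the resolvent set. The residue at $-n^2$ shows that $\ip x{e_n}e_n=0$ on $(0,p)$. Hence $x=0$.

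Next we compute the gain. Let $|\arg z|\le3\pi/4$ and $\mu=z^{\alpha/2}$, so that $\re\mu\asymp|\mu|$. For $0<\xi<p$ the Green function gives
\[
\big((z^\alpha-A)^{-1}\phi\big)(\xi)=\frac{\sinh\mu\xi}{\mu}\int_p^\pi\frac{\sinh\mu(\pi-s)}{\sinh\mu\pi}(s-p)^m\,ds .
\]
As $|z|\to\infty$, the integral equals
\[
e^{-\mu p}\big(\Gamma(m+1)\mu^{-m-1}+O(e^{-c|\mu|})\big)
\]
for some $c>0$. Also $\norm{\sinh(\mu\,\cdot)}_{L^2(0,p)}\asymp|\mu|^{-1/2}e^{p\re\mu}$. Hence, for large $|z|$ in this sector,
\[
\norm{B^*(z^\alpha-A)^{-1}\phi}\asymp|\mu|^{-m-5/2}=|z|^{-\nu},\qquad\nu=\frac{\alpha(2m+5)}4 .
\]

Let $\alpha<1$. Condition \eqref{int} holds exactly when $\nu<\alpha+\frac12$, that is, when $\alpha(2m+1)<2$. Corollary \ref{test}(1) and Theorem \ref{barrier} give the assertions.

Let $\alpha=1$. Cauchy's estimates in the sector give $\norm{G^{(j)}(\omega)}\le C_j\omega^{-\nu-j}$ for large $\omega$, so (G3) holds. The function
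\[
k(t)=\sum_{n\ge1}e^{-n^2t}\ip\phi{e_n}\ip g{e_n}
\]
has total variation at most $\norm\phi\norm g$. Theorem \ref{cross}(b) completes the proof.
\end{proof}

For the ramp sensor $m=1$, the system \eqref{heat} is therefore approximately controllable from $x_0$ when $\frac12<\alpha<\frac23$ and when $\alpha=1$. For $\frac23\le\alpha<1$ it cannot leave a half-space. This holds for every $\beta$, $\psi$ and $b$, and for arbitrarily small $g$ with $\ip\phi g>0$.

\end{document}
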